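# On cutoffs of definable constraint satisfaction problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsolvable constraint satisfaction problem with a finite template, definable over equality atoms, is already unsolvable on finitely many atoms. We ask how many atoms are needed. We consider templates that contain equality, and instances defined without parameters in which every variable and constraint involves at most $m$ atoms. There are three results. (1) For every Taylor template, $2m-1$ atoms suffice, whatever the size of the instance or of the template. (2) The least sufficient number $n\ge m$ is $m$ for templates with symmetric polymorphisms of all arities, and is eventually $m+1$ for the other templates of bounded width. For each remaining Taylor template it is exactly $2m-1$ for infinitely many $m$. (3) For every non-Taylor template and fixed $m\ge2$, the number of atoms needed is $(m-1)$-fold exponential in the number of orbits. So the bound given by Ramsey's theorem is tight precisely on the NP-complete side of the CSP dichotomy.

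## 1 Introduction

Systems that handle names, passwords or process identifiers lead to constraint satisfaction problems (CSP) with infinitely many variables and a finite description. Such a problem is a pair of structures over a finite relational signature:

- a finite *template* $\mathcal D$, which lists the values and the allowed relations;
- an *instance* $\mathcal V$, whose elements are the variables and whose related tuples are the constraints.

A solution is a homomorphism $\mathcal V\to\mathcal D$. Klin, Kopczyński, Ochremiak and Toruńczyk [10] proved that a solvable instance definable over the ordered rationals has a definable solution. Przybylek [16] studied the underlying compactness principle, his Axiom CSP, which says that an instance is solvable if all its finite parts are. He related its validity in sets with atoms to the Ramsey property.

His first example is a graph on pairs of atoms, shown not to be 3-colourable by a subgraph on five atoms. Compactness does not say how large such a witness must be, and Ramsey's theorem bounds it only by a tower of exponentials. We study how far compactness can be strengthened for instances definable over equality atoms.

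**Axiom CUT$(m,n)$.** *A definable instance in which every variable and every constraint involves at most $m$ atoms is solvable whenever its restriction to $n$ atoms is solvable.*

The *cutoff* $c_{\mathcal D}(m)$ is the least $n\ge m$ for which the template $\mathcal D$ satisfies this axiom, or $\infty$ if there is none.

**Example 1.1 (Shift graphs).** The vertices of $\Gamma_d$ are the $d$-tuples of distinct atoms. For all distinct $a_1,\dots,a_{d+1}$ there is an edge from $(a_1,\dots,a_d)$ to $(a_2,\dots,a_{d+1})$. The graph in [16] is $\Gamma_2$. By Ramsey's theorem, no $\Gamma_d$ has a finite colouring. Yet we shall see that with a fixed number of colours the first obstruction can need a tower of atoms.

Our main result is that this never happens for a Taylor template, that is, on the tractable side of the dichotomy of Bulatov and Zhuk [6, 19]. The templates that contain equality fall into four classes.

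| Template | Example | Cutoff $c_{\mathcal D}(m)$ |
|---|---|---|
| symmetric polymorphisms of all arities | Horn-SAT | $m$ |
| other templates of bounded width | 2-SAT | $m+1$ for all large $m$ |
| other Taylor templates | equations over $\mathbb Z_p$ | at most $2m-1$, with equality infinitely often |
| non-Taylor templates | 3-colouring | $\infty$ for $m\ge2$ |

Section 2 translates the axiom into identities between polymorphisms and discusses earlier work. Section 3 proves the bound $2m-1$, and Subsection 3.5 completes the first three rows. Section 4 determines the height of the tower in the last row.

## 2 Sets with atoms and polymorphisms

The atoms are the positive integers, with all their permutations, and $[n]=\{1,\dots,n\}$. We work in ZFC, and solutions are not required to be definable.

**Definition 2.1 (Definable instance).** An instance $\mathcal V$ is *definable* if the permutations of atoms act on it by automorphisms, every variable has a finite support, and there are finitely many orbits of variables and constraints. It has *dimension at most $m$* if every variable and every constraint has a support of size at most $m$.

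Write $\operatorname{supp}v$ for the least support of $v$. Write $\mathcal V[n]$ for the substructure on the variables supported by $[n]$. If $x$ is an injection into the atoms whose domain contains $\operatorname{supp}v$, then $x\cdot v$ is well defined.

As in [16], equality is one of the relations of every template, so an instance may require two variables to be equal. Only the lower bounds use this convention.

A *polymorphism* is a homomorphism $f\colon\mathcal D^X\to\mathcal D$ with $X$ finite and non-empty. Its *minor* along $\ell\colon X\to X'$ is the polymorphism $\varphi\mapsto f(\varphi\circ\ell)$. A *minion homomorphism* is a map between sets of operations that preserves arities and minors. A *weak near-unanimity* (WNU) operation has arity at least two and satisfies
$$w(y,x,\dots,x)=w(x,y,\dots,x)=\dots=w(x,\dots,x,y).$$
A template is *Taylor* if it has a WNU polymorphism. It has *bounded width* if local consistency checking decides its finite instances. We use the following standard facts [2, 3, 4, 14].

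- The core of a Taylor template has an idempotent WNU polymorphism.
- The polymorphisms of a non-Taylor template have a minion homomorphism to the projections on a two-element set.
- A template fails to have bounded width if and only if, for some prime $p$, its polymorphisms have a minion homomorphism to the operations $\sum\mu_ix_i$ on $\mathbb Z_p$ with $\sum\mu_i=1$.

In particular, symmetric polymorphisms of all arities imply bounded width, and bounded width implies Taylor. The first of these classes consists of the templates solved by the basic linear programming relaxation [12].

Fix $n\ge m$ and a finite set $N$ of atoms. A *face* is a subset $S\subseteq N$ with $|S|\le m$. Let $X_S$ be the set of injections $S\to[n]$. For $T\subseteq S$, the restriction map $\pi_T\colon X_S\to X_T$ is onto, and its fibres have equal size.

**Definition 2.2 (Family).** An *$(m,n)$-family* on $N$ assigns to each face $S$ a polymorphism $f_S\colon\mathcal D^{X_S}\to\mathcal D$, so that $f_T(\varphi)=f_S(\varphi\circ\pi_T)$ whenever $T\subseteq S$.

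The next lemma adapts the usual correspondence between instances and minor identities [1].

**Lemma 2.3.** *Axiom CUT$(m,n)$ holds if and only if there is an $(m,n)$-family on every finite $N$.*

*Proof.* Suppose that the families exist and that $s$ solves $\mathcal V[n]$. For a variable $v$ with least support $T\subseteq N$, put
$$h(v)=f_T\big(x\mapsto s(x\cdot v)\big).$$
The value does not change if $T$ is replaced by a larger face. So for a constraint $(v_1,\dots,v_j)$ with support $S\subseteq N$, all the values $h(v_i)$ can be computed with $f_S$. Each tuple $(s(x\cdot v_i))_i$, for $x\in X_S$, lies in the required relation, and $f_S$ preserves that relation. Thus every finite part of $\mathcal V$ is solvable, and compactness applies.

Conversely, take the instance with variables $(S,\varphi)$, where $S$ is a set of at most $m$ atoms and $\varphi\in D^{X_S}$. For each $S$ these variables form a copy of $\mathcal D^{X_S}$. Add the constraints $(T,\varphi)=(S,\varphi\circ\pi_T)$ for $T\subseteq S$. This instance is definable of dimension at most $m$. On $[n]$ it is solved by evaluating $\varphi$ at the inclusion $S\to[n]$. A solution on all atoms gives the required families. ∎

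Minion homomorphisms send families to families. In particular, it is enough to construct families for the core of a template.

**Remark 2.4 (Connectivity).** If $n>|U|$, any two injections in $X_U$ that agree on $P\subseteq U$ are connected by changes of single values outside $P$. Indeed, correct the values one by one, first moving any obstructing element to an unused value.

One may think of $N$ as a set of pigeons and of $[n]$ as a set of holes. A family then says that the template cannot refute the pigeonhole principle by looking at $m$ pigeons at a time. Two cases of our main theorem are known in this language. For $m=2$ it is Siggers' theorem [18]. For linear equations over a prime field it follows from Razborov's degree bound for the pigeonhole principle [17]. Related integer-valued families were built by Ciardo and Živný [7].

For general Taylor templates, the closest work is on the recent uniform algorithms of Zhuk [21] and Bodirsky [5]. These already use words and groups to control Taylor algebras, and they suggest another route to a linear bound. However, they fix the value of a variable before testing equations, so they do not apply directly at our threshold. For $m=2$ and $n=3$, fixing one pigeon leaves two holes, and parity refutes the rest. Finally, Kátay, Tóth and Vidnyánszky [9] separated Taylor from non-Taylor templates by the set-theoretic strength of compactness. Our separation is a quantitative counterpart of theirs.

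## 3 The axiom for Taylor templates

**Theorem 3.1 (Linear cutoff).** *Every finite Taylor template satisfies Axiom CUT$(m,2m-1)$ for all $m\ge1$.*

For $m=1$, identity maps form a family. So fix $m\ge2$, $n=2m-1$ and a finite set $N$. We shall shrink free algebras to single points using Zhuk's theory of strong subalgebras. The main difficulty is to exclude linear obstructions, and for this we first construct a word in a free group.

### 3.1 A word from chessboard complexes

Fix a face $P$. For faces $J,Q\supseteq P$, let $L(J,Q)$ be the set of maps $X_J\to X_Q$ that commute with restriction to $P$. Let $G(J,Q)$ be the free group on $L(J,Q)$. For $P\subseteq Q'\subseteq Q$, composition with $\pi_{Q'}$ induces a surjective homomorphism $\pi_{Q'}\colon G(J,Q)\to G(J,Q')$.

**Lemma 3.2 (Gluing).** *Let $h_i\in G(J,Q\setminus\{i\})$ for $i\in Q\setminus P$. Suppose that $h_i$ and $h_j$ have the same image in $G(J,Q\setminus\{i,j\})$ whenever $i\ne j$. Then the $h_i$ have a common lift to $G(J,Q)$.*

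*Proof.* Put $Y=L(J,Q)$. For $y\in Y$ and $T\subseteq Q\setminus P$, write $y|_T=\pi_{P\cup T}\circ y$. The set $Y$ is the product, over $x\in X_J$, of the sets of injections $Q\setminus P\to[n]\setminus x(P)$.

Ziegler [22] proved that the complex of partial injections $[a]\to[b]$ is shellable when $b\ge2a-1$. This applies to each factor, because $n-|P|\ge2|Q\setminus P|-1$. It gives a linear order on the factor and sets $R(y)\subseteq Q\setminus P$ such that
$$y\text{ is the first element with restriction }y|_T\iff R(y)\subseteq T.$$
The same holds for $Y$, with the lexicographic order and with $R(y)$ the union of the sets belonging to the components of $y$.

We prove two statements by induction on the initial segments $Y'$ of $Y$.

1. The free group on $Y'$ has a basis $(z_y)_{y\in Y'}$ with the following property for every $T$. If $R(y)\not\subseteq T$ then $z_y|_T=1$, and the remaining $z_y|_T$ form a basis of the free group on $Y'|_T$.
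2. The lemma holds for the free groups on $Y'$ and its restrictions, even when $h_i$ is given only for some of the indices $i$.

Statement 1 is trivial for the empty segment. To derive 2 from 1, let $e_i$ be the endomorphism that kills each $z_y$ with $i\in R(y)$ and fixes the other basis elements. The $e_i$ are commuting idempotents. By 1, the kernel of $e_i$ is that of forgetting $i$, and the kernel of $e_ie_j$ is that of forgetting $i$ and $j$. Lift each $h_i$ to some $\tilde h_i$, so that $e_ie_j\tilde h_i=e_ie_j\tilde h_j$. Start with $h=1$, and for each $i$ in turn replace $h$ by
$$h\cdot e_i(h^{-1}\tilde h_i).$$
This makes $e_ih=e_i\tilde h_i$. It preserves any earlier equation $e_jh=e_j\tilde h_j$, since then $e_je_i(h^{-1}\tilde h_i)=1$.

Now add the next element $y$ to $Y'$. For $i\in R(y)$, the restriction of $y$ that forgets $i$ already occurs in $Y'$. By 2, these restrictions have a common lift $h$ in the free group on $Y'$. Put $z_y=yh^{-1}$. If $R(y)\not\subseteq T$, then $z_y|_T=1$ and $y|_T$ is not new. Otherwise $y|_T$ is a new free generator, and $z_y|_T$ completes the basis. This proves 1 for the longer segment. ∎

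**Lemma 3.3 (The word).** *For faces $P\subseteq S\subseteq U$ there is $g\in G(S,U)$ such that:*

- *$\pi_Sg$ is the single generator $\mathrm{id}_{X_S}$;*
- *for $i\in S\setminus P$, the element $\pi_{U\setminus\{i\}}g$ is a word in maps that factor through the restriction $X_S\to X_{S\setminus\{i\}}$.*

*Proof.* For $P\subseteq J\subseteq S$, regard $G(J,Q)$ as a subgroup of $G(S,Q)$ by precomposing with $\pi_J$. For $P\subseteq Q\subseteq U$ we construct elements $g_Q\in G(Q\cap S,Q)$ that are compatible with restriction.

If $Q\subseteq S$, let $g_Q$ be the generator $\pi_Q\colon X_S\to X_Q$. For other $Q$, use induction on $|Q|$. The elements $g_{Q\setminus\{i\}}$, for $i\in Q\setminus P$, lie in $G(Q\cap S,Q\setminus\{i\})$ and are compatible. Lemma 3.2 gives $g_Q$. Take $g=g_U$. ∎

### 3.2 Chains of subalgebras

We recall what we need from [20, Sections 2.1–2.3]. All algebras here are finite, and their only operation is an idempotent WNU $w$ of arity $r$. A *polynomial* is a term operation with parameters.

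A subalgebra $C$ of $B$ is *absorbing* if some term of $B$ takes values in $C$ whenever at most one argument lies outside $C$. It is *binary absorbing* (BA) if the term can be binary. It is *central* if it is absorbing and, for each $a\in B\setminus C$, the pair $(a,a)$ is not generated by $(\{a\}\times C)\cup(C\times\{a\})$. An algebra is *BA and centre free* if it has no proper non-empty subalgebra of either kind.

A congruence $\sigma$ of $F$ is *irreducible* if there is a least subalgebra $\sigma^*$ of $F^2$ that properly contains $\sigma$ and is a union of products of $\sigma$-classes. Zhuk divides irreducible congruences into *linear* and *PC* congruences. We need only one part of his definition. If $\sigma$ is linear, then $\sigma^*$ is a congruence and there is a prime $p$ with this property: for each $\sigma^*$-class $H$, the set $H/\sigma$ can be identified with some $\mathbb Z_p^d$ so that $w$ preserves $x_1-x_2=x_3-x_4$.

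A *step* $C<B$ in $F$ is a pair of subalgebras $\emptyset\ne C\subsetneq B$ of one of four types:

- $C$ is *BA* or *central* in $B$. These are the *absorbing* steps.
- For a *linear* or *PC* congruence $\sigma$ of $F$, the set $C$ is the intersection of $B$ with a $\sigma$-class, $B^2\subseteq\sigma^*$, and $B/\sigma$ is BA and centre free. These are the *dividing* steps.

A *chain* is a sequence of consecutive steps descending from $F$. Its last set is its *end*. Suppose that finitely many chains have ends with empty intersection. Call one of them *essential* if removing its last step makes the intersection non-empty.

**Theorem 3.4 (Zhuk [20, Section 2.3]).**

- **(Z1)** *A chain whose end has more than one element can be extended.*
- **(Z2)** *The preimage of a step under a surjective homomorphism is a step of the same type. For a dividing step, its congruence is the preimage of the original one.*
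- **(Z3)** *Let $C<B$ be a step of a chain in $F$, and let $f\colon F\to F'$ be a surjective homomorphism with $f(C)\ne f(B)$. If the step is absorbing, or if $f(B)$ is BA and centre free, then $f(C)<f(B)$ is a step of the same type.*
- **(Z4)** *Let $C<B$ be a step of a chain, and let $E$ be the end of a chain in the same algebra. If $\emptyset\ne C\cap E\ne B\cap E$, then $C\cap E<B\cap E$ is a step of the same type, with the same congruence if it is dividing.*
- **(Z5)** *Suppose that at least two chains in $F$ have ends with empty intersection, and all are essential. Then their last steps have the same type. If it is central or PC, there are exactly two chains. If it is PC, the two congruences are equal. If it is linear, any two of the congruences $\sigma,\sigma'$ are joined by a bridge. This is a subalgebra $\delta$ of $F^4$ such that:*
  - *$(a,b,a',b')\in\delta$ implies $a\,\sigma\,b\Leftrightarrow a'\,\sigma'\,b'$;*
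  - *the projection of $\delta$ to the first two coordinates contains $\sigma^*$;*
  - *$(c,c,c',c')\in\delta$ if and only if $(c,c')\in\sigma\circ\sigma'$.*

Any collection of chains whose ends have empty intersection can be *pruned*: remove last steps as long as the intersection stays empty, and discard chains of length zero. The result satisfies the hypothesis of (Z5). A chain that was essential at the start is not changed.

Let $\mathbf A$ be the core of the template, equipped with an idempotent WNU polymorphism $w$. Let $F_S$ be the finite algebra of term operations of $\mathbf A$ with arguments indexed by $X_S$. It is freely generated by $X_S$. By taking minors, every map $X_S\to X_U$ extends to a homomorphism $F_S\to F_U$. Write $\eta_T$ for the kernel of $\pi_T\colon F_U\to F_T$.

**Definition 3.5 (Admissible reduction).** A *reduction* is a choice of non-empty subalgebras $B_S\subseteq F_S$ with $\pi_T(B_U)=B_T$ for all faces $T\subseteq U$. A face $Q$ is *ripe* if $|B_T|=1$ for all $T\subsetneq Q$. The reduction is *admissible* if each $B_U$ is the end of a chain in $F_U$ in which the congruence of every dividing step contains $\eta_Q$ for some ripe $Q\subseteq U$.

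The reduction $B_S=F_S$ is admissible, and ripe faces stay ripe when a reduction shrinks. Fix an admissible reduction $(B_S)$ that is minimal under inclusion, together with its chains. We shall prove that every $B_S$ is a singleton. These singletons form an $(m,n)$-family, which gives Theorem 3.1.

### 3.3 Absorbing steps

The tree argument in the next proof follows Zhuk [20].

**Lemma 3.6.** *Every $B_S$ is BA and centre free.*

*Proof.* Otherwise take a minimal face $S$ with an absorbing step $C<B_S$. By (Z3), $\pi_T(C)=B_T$ for all $T\subsetneq S$. If $|S|=m$, replacing $B_S$ by $C$ gives a smaller admissible reduction. So $|S|\le m-1$.

Consider finite trees whose nodes are labelled by faces, with adjacent labels comparable under inclusion. A *realisation* assigns an element of $F_T$ to each node labelled $T$, compatibly with restriction along edges. It is a *$B$-realisation* if its values lie in the sets $B_T$. Any element of $F_T$, placed at one node, extends to a realisation. Any element of $B_T$ extends to a $B$-realisation.

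Moreover, each $a\in F_S$ can be placed at all nodes labelled $S$ at once, in some realisation. Realisations form an algebra, so it is enough to check this for a generator $x\in X_S$. Use only those $y\in X_T$ for which $x\cup y$ is an injective function. Such a $y$ extends, with the same property, to every face $T'\supseteq T$, because $|S\cup T'|\le2m-1$. So we can fill the tree node by node.

*Claim. Every tree has a $B$-realisation with values in $C$ at all nodes labelled $S$.*

If not, take a minimal set $J$ of such nodes that cannot all receive values in $C$. Then $|J|\ge2$. If $C$ is BA, apply its binary absorbing term to $B$-realisations for $J\setminus\{s\}$ and $J\setminus\{s'\}$, where $s\ne s'$. The result works for $J$, a contradiction.

Suppose that $C$ is central. For each node, pull back the chain of its label to the algebra of realisations, adding the step to $C$ for the nodes in $J$. The ends have empty intersection, and the chains of the nodes in $J$ are essential. After pruning, (Z5) leaves exactly two chains, which must be those of $J$. So no realisation at all has values in $C$ at both these nodes. This contradicts the paragraph before the claim, and proves the claim.

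For a tree with a root labelled $T$, consider the set of root values of the realisations in the claim. Gluing trees at their roots intersects these sets. So there is a least such set $B'_T$, and it is a non-empty subalgebra. If $T$ and $T'$ are comparable, attach a tree defining $B'_{T'}$ to a new root labelled $T$. This shows that each element of $B'_T$ is compatible with an element of $B'_{T'}$. Thus $(B'_T)$ is a reduction, and $B'_S\subseteq C$.

By (Z2) and (Z4), the $B$-realisations of a tree form the end of a chain, and restricting nodes to $C$ one at a time adds only absorbing steps. By (Z3), $B'_T$ is therefore reached from $B_T$ by absorbing steps. So $(B'_T)$ is admissible, contrary to minimality. ∎

### 3.4 Dividing steps

**Lemma 3.7.** *Every $B_S$ is a singleton.*

*Proof.* Let $S$ be a minimal face with $|B_S|>1$. It is ripe. By (Z1) and Lemma 3.6, there is a dividing step $C<B_S$, with congruence $\sigma$.

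**Step 1: an obstruction inside one face.** Put $B'_U=B_U\cap\pi_S^{-1}(C)$ if $U\supseteq S$, and $B'_U=B_U$ otherwise. In the first case $B'_U<B_U$ is a dividing step whose congruence contains $\eta_S$, by (Z2) and (Z4). So $(B'_U)$ would be admissible if it were a reduction. By minimality, it is not a reduction.

The equation $\pi_T(B'_U)=B'_T$ can fail only when $S\subseteq U$ and $S\not\subseteq T$. Hence it fails for some $U\supseteq S$ and $T=U\setminus\{i_0\}$ with $i_0\in S$. By (Z3), $\pi_T(B'_U)<B_T$ is a dividing step. Another class of its congruence gives a dividing step $C'<B_T$ with $C'$ disjoint from $\pi_T(B'_U)$.

From now on we work in $F=F_U$, and write $\sigma$ also for its preimage in $F$. Put
$$M=\pi_S^{-1}(B_S),\qquad \widehat C=\pi_S^{-1}(C).$$
Let $\mathcal C$ be the pullback of the chain of $B_S$, extended by $\widehat C<M$. For $i\in S$, let $\mathcal C_i$ be the pullback of the chain of $B_{U\setminus\{i\}}$, extended by the step to $C'$ when $i=i_0$. Let $W$ be the intersection of the ends of the $\mathcal C_i$. Then
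$$B_U\cap M\cap W\ne\emptyset,\qquad B_U\cap\widehat C\cap W=\emptyset.$$

We claim that already $\widehat C\cap W=\emptyset$. Otherwise cut the chain of $B_U$ after its first step $E'<E$ with $E'\cap\widehat C\cap W=\emptyset$. Among this chain, $\mathcal C$ and the $\mathcal C_i$, the first two are essential. By pruning and (Z5), the step $E'<E$ is dividing. Its congruence $\rho$ contains $\eta_Q$ for some ripe $Q\subseteq U$.

A ripe face cannot properly contain $S$. So either $Q=S$, or $Q\subseteq U\setminus\{i\}$ for some $i\in S$. In both cases $\widehat C\cap W$ projects into $B_Q=\pi_Q(B_U)$. Each of its elements is thus $\rho$-related to an element of $B_U\subseteq E'$. Therefore the non-empty set $E\cap\widehat C\cap W$ lies in $E'$, a contradiction. This proves the claim.

Now prune $\mathcal C$ and the $\mathcal C_i$. The chain $\mathcal C$ is essential and is not changed. Let $I\subseteq S$ be the non-empty set of indices of the other surviving chains. From now on $\mathcal C_i$, for $i\in I$, denotes the pruned chain, and $W$ denotes the intersection of the ends of these chains. We still have
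$$M\cap W\ne\emptyset,\qquad\widehat C\cap W=\emptyset.\tag{1}$$
By (Z5), the last step of $\mathcal C_i$ is dividing. Its congruence $\sigma_i$ contains $\eta_{U\setminus\{i\}}$.

Put $P=S\setminus I$ and $K=\pi_P^{-1}(B_P)$. Since $P\subsetneq S$, the set $K$ is a single $\eta_P$-class. It contains $M$, and it is the end of a chain by (Z2).

**Step 2: the PC case.** Any congruence $\gamma$ that contains $\sigma$ and all $\sigma_i$, $i\in I$, contains $\eta_P$. To see this, take two generators in $X_U$ that differ at a single $j\notin P$. They are $\sigma_j$-related if $j\in I$, and $\sigma$-related if $j\notin S$. By Remark 2.4, generators that agree on $P$ are therefore $\gamma$-related. Choose a section $\iota\colon X_P\to X_U$ of $\pi_P$. Then $a\,\gamma\,\iota\pi_P(a)$ holds for all generators, hence for all $a\in F$. So $\eta_P\subseteq\gamma$.

If $\sigma$ is PC, then (Z5) gives $\sigma_i=\sigma$, and so $\eta_P\subseteq\sigma$. Then $M$ lies in one $\sigma$-class, which contradicts $\widehat C\ne M$. Hence $\sigma$ is linear.

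**Step 3: faithful polynomials.** Define $c\,\gamma\,c'$ to mean that
$$\psi(a,c)\ \sigma\ \psi(b,c)\iff\psi(a,c')\ \sigma\ \psi(b,c')\tag{2}$$
for all binary polynomials $\psi$ of $F$ and all $(a,b)\in\sigma^*$. This equivalence relation is preserved by unary polynomials, so it is a congruence. Clearly it contains $\sigma$.

It also contains each $\sigma_i$. Take the bridge $\delta$ from $\sigma$ to $\sigma_i$ given by (Z5). It contains all constant tuples, so polynomials preserve it. If $c\,\sigma_i\,c'$, it contains $(c,c,c,c)$ and $(c',c',c,c)$. Choose $(a,b,a',b')\in\delta$. Then both sides of (2) are equivalent to $\psi(a',c)\,\sigma_i\,\psi(b',c)$.

By Step 2, $K$ lies in one $\gamma$-class. So replacing parameters from $K$ by other parameters from $K$ does not change which pairs of $\sigma^*$ a unary polynomial sends into $\sigma$.

Call a unary polynomial *faithful* if it maps $K$ into $K$ and sends no pair in $K^2\cap(\sigma^*\setminus\sigma)$ into $\sigma$. Faithful polynomials are closed under composition.

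On each non-trivial $\sigma^*$-class modulo $\sigma$, the operation $w$ is affine, idempotent and WNU. It therefore equals $r^{-1}(x_1+\dots+x_r)$ over $\mathbb Z_p$. So every term $t$ acts on all these classes as one and the same linear combination, with coefficients in $\mathbb Z_p$ summing to $1$. Take a position with non-zero coefficient. For $(a,b)\in\sigma^*\setminus\sigma$, the polynomial $t(a,\dots,y,\dots,a)$, with $y$ in that position, separates $a$ from $b$ modulo $\sigma$. Changing the parameters gives two facts.

- **(a)** The polynomial $w(c_1,\dots,y,\dots,c_r)$ is faithful, for any position of $y$ and any parameters in $K$.
- **(b)** Every term $t$ has a position for which $t(c,\dots,y,\dots,c)$ is faithful for all $c\in K$.

Let $\Theta$ be the intersection of $\sigma^*$ with the congruences of all dividing steps in the chain leading to $M$ and in the chains $\mathcal C_i$, $i\in I$. Call a subset of $K$ *full* if it lies in one $\Theta$-class and meets at least $|M/\sigma|$ classes of $\sigma$. Faithful polynomials send full sets to full sets.

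**Step 4: a full set exists.** Consider the monoid of maps $K\to K$ generated by the maps $y\mapsto w(c_1,\dots,c_{r-1},y)$ with all $c_j\in K$. Choose a member $e$ with the smallest image $Y$, and fix $c\in Y$. For $a\in K$, define $\tau(a)\colon Y\to Y$ by
$$\tau(a)(y)=e\big(w(a,c,\dots,c,y)\big).$$
The map $\tau(a)\circ e$ belongs to the monoid, so $\tau(a)$ is a permutation by the choice of $e$. For every congruence $\eta$ of $F$, it induces a permutation of $Y/\eta$ that depends only on $a/\eta$.

Take the word $g\in G(S,U)$ of Lemma 3.3. For $v\in B_S$ and $\ell\in L(S,U)$ we have $\ell(v)\in K$, because $\ell$ commutes with restriction to $P$. Substitute $\tau(\ell(v))$ for each letter $\ell$ of $g$, and apply the resulting permutation to $c$. Call the result $a_v$.

For $P\subseteq Q\subseteq U$, the action of $\tau(\ell(v))$ on $Y/\eta_Q$ depends only on $(\pi_Q\circ\ell)(v)$. So $a_v/\eta_Q$ can be computed from the word $\pi_Qg$. We use this twice.

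First let $Q=U\setminus\{i\}$ with $i\in I$. The letters of $\pi_Qg$ factor through $\pi_{S\setminus\{i\}}$, which is constant on $B_S$. So all the $a_v$ are $\eta_Q$-related. They are therefore related by every congruence of $\mathcal C_i$.

Next let $Q=S$. Since $\pi_Sg$ is the letter $\mathrm{id}_{X_S}$, for any preimage $\hat v\in M$ of $v$ we have
$$a_v\ \ \eta_S\ \ e\big(w(\hat v,c,\dots,c)\big).$$
The right side is a faithful polynomial of $\hat v$, by (a). As $\eta_S\subseteq\sigma$, the $a_v$ meet $|M/\sigma|$ classes of $\sigma$. Finally, $\sigma^*$ and the congruences of the chain leading to $M$ all contain both $\eta_S$ and $M^2$. So they relate all the $a_v$. Hence $\{a_v:v\in B_S\}$ is full.

**Step 5: moving the full set into $M\cap W$.** Intersect $K$ successively with the sets of the chain leading to $M$, and then with those of the chains $\mathcal C_i$. Delete repetitions. By (Z4) and (1), this continues the chain of $K$ down to $M\cap W$. The congruence of each new dividing step contains $\Theta$. Let $E'<E$ be one of the new steps, and suppose that $E$ contains a full set. We show that $E'$ does too.

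If the step is absorbing, apply (b) to an absorbing term and some $c\in E'$. This maps the full set into $E'$.

If the step is dividing, with congruence $\rho$, let $Z\subseteq E/\rho$ consist of the classes of $E$ that contain a full set. It is non-empty because $\Theta\subseteq\rho$. By (a), the value of $w$ on $E/\rho$ lies in $Z$ whenever one argument does. So $Z$ is a BA subalgebra, with the term $w(x,y,\dots,y)$. As $E/\rho$ is BA and centre free, $Z=E/\rho$. In particular, $E'$ contains a full set.

Thus $M\cap W$ contains a full set. Such a set meets every $\sigma$-class of $M$, including $\widehat C$. This contradicts (1), and completes the proofs of the lemma and of Theorem 3.1. ∎

### 3.5 Characterisation theorems

We first record an algebraic consequence. For $m=2$ it is the six-ary term of Siggers [18].

**Corollary 3.8 (Higher Siggers terms).** *Fix $m\ge2$. A finite template is Taylor if and only if it has a polymorphism whose arguments are indexed by the injective $m$-tuples over $[2m-1]$, and whose minors along the $m$ maps that delete one coordinate are all equal.*

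*Proof.* For a Taylor template, take an $(m,2m-1)$-family on a large set $N$. Colour each $(m-1)$-set $T$ by $f_T$, identifying $T$ with $[m-1]$ in increasing order. Ramsey's theorem gives a homogeneous $m$-set $S$, and $f_S$ is the required polymorphism. Conversely, no projection satisfies these identities. ∎

We now turn to the exact values of the cutoff.

**Lemma 3.9.** *$c_{\mathcal D}(m+1)\ge c_{\mathcal D}(m)+1$.*

*Proof.* Given $\mathcal V$ of dimension at most $m$, let $\mathcal V'$ have the variables $(a,v)$ with $a\notin\operatorname{supp}v$. For each atom $a$, copy the constraints whose support avoids $a$. Then $\mathcal V'$ has dimension at most $m+1$, and for every $j$ the instance $\mathcal V'[j+1]$ is a disjoint union of copies of $\mathcal V[j]$. So a counterexample to CUT$(m,n)$ gives one to CUT$(m+1,n+1)$. ∎

**Theorem 3.10 (Characterisation theorem).** *Let $\mathcal D$ be a finite Taylor template that contains equality.*

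1. *The equation $c_{\mathcal D}(m)=m$ holds for all $m$ if and only if $\mathcal D$ has symmetric polymorphisms of all arities.*
2. *If $\mathcal D$ has bounded width but lacks a symmetric polymorphism of some arity $m_0$, then $c_{\mathcal D}(m)=m+1$ for all $m\ge m_0$.*
3. *If $\mathcal D$ does not have bounded width, there is a prime $p$ such that, for all $m$,*
$$m+q-1\le c_{\mathcal D}(m)\le2m-1,$$
*where $q$ is the largest power of $p$ not exceeding $m$. In particular, $c_{\mathcal D}(m)=2m-1$ whenever $m$ is a power of $p$.*

*Proof.* (1) Let $n=m$. Given a symmetric polymorphism of arity $m!$, define $f_S(\varphi)$ by giving it each value $\varphi(x)$ exactly $m!/|X_S|$ times. This is a family, since restriction maps have fibres of equal size.

Conversely, take an $(m,m)$-family on $S\cup\{a\}$, where $|S|=m$ and $a\notin S$. Restriction from an $m$-face to an $(m-1)$-face is now a bijection. For distinct $i,j\in S$, pass through such faces by replacing $i$ with $a$, then $j$ with $i$, then $a$ with $j$. The composite bijection of $X_S$ is $x\mapsto x\circ(i\,j)$. So $f_S$ is invariant under this permutation of its arguments. Its minor along $x\mapsto x^{-1}(1)$ is therefore symmetric of arity $m$.

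(2) The proof of (1) and Lemma 3.9 give the lower bound. For the upper bound let $n=m+1$. Define $F_S$ as before, now using the algebra of all idempotent polymorphisms of the core. We seek a solution of the instance with domains $F_S$ whose constraints are the graphs of the restriction maps.

A *walk* is a sequence of faces in which consecutive faces are comparable. Write $Y+\alpha$ for the set reached from $Y$ along a walk $\alpha$, by taking images and preimages. Kozik [11] proved that an arc-consistent instance over finite algebras in the variety of a bounded-width algebra has a solution if the following holds. For all closed walks $\alpha,\beta$ at a variable, and every value $a$ of that variable, there is $j$ with
$$a\in\{a\}+j(\alpha+\beta)+\alpha.$$
Our instance is arc consistent. It is enough to verify this condition within the sets of generators for all large $j$, since we can then apply terms.

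Say that $Y\subseteq X_T$ is *carried* by $Q\subseteq T$ if it is a union of fibres of $\pi_Q$. By Remark 2.4, the carriers of $Y$ are closed under intersection, so there is a least one. Taking a preimage preserves both the least carrier and the density $|Y|/|X_T|$. Taking an image increases the density, unless $Y$ is the preimage of its image.

Start from $\{x\}\subseteq X_S$ and repeat $\alpha+\beta$. Eventually the density is constant, and then so is the least carrier. That carrier lies in the intersection $P$ of all faces on the two walks. So for large $j$, the set $\{x\}+j(\alpha+\beta)+\alpha$ is non-empty and carried by $P$. All its elements agree with $x$ on $P$, so it contains $x$.

(3) The upper bound is Theorem 3.1. Take a prime $p$ with a minion homomorphism to the idempotent linear operations on $\mathbb Z_p$. By Lemma 3.9, it is enough to refute CUT$(q,2q-2)$ for every power $q\ge2$ of $p$.

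Suppose that there is a $(q,2q-2)$-family on a set $N$ of size $2q-1$. The minion homomorphism turns it into weights $\mu_S\colon X_S\to\mathbb Z_p$ that sum to $1$ and have compatible marginals. Let $H=[q-1]$, and let $a_T$ be the total weight of the injections $T\to H$. Then $a_\emptyset=1$, and $a_T=0$ when $|T|=q$.

If $|S|=q$, every injection $S\to[2q-2]$ takes a value in $H$. Inclusion–exclusion gives
$$\sum_{T\subseteq S}(-1)^{|T|}a_T=0.$$
Add these equations over all $q$-sets $S\subseteq N$. A set $T$ of size $j$ occurs $\binom{2q-1-j}{q-1}$ times. By Lucas' theorem, this number is $1$ modulo $p$ for $j=0$, and $0$ modulo $p$ for $0<j<q$. The sum therefore reads $1=0$. ∎

## 4 The case of non-Taylor templates

For the remaining templates the cutoff depends on the size of the instance. Define $c_{\mathcal D}(m,k)$ like $c_{\mathcal D}(m)$, but using only instances with at most $k$ orbits of variables and constraints in total. Put $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

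**Theorem 4.1 (Tower cutoff).** *Fix a finite non-Taylor template $\mathcal D$ that contains equality, and fix $m\ge2$. Then*
$$c_{\mathcal D}(m,k)=\exp_{m-1}(\Theta(k)).$$
*In particular, $c_{\mathcal D}(m)=\infty$.*

The two halves of the proof use classical arguments, which we adapt to definable instances.

### 4.1 The Ramsey bound is enough

This half holds for every template. Let $s$ solve $\mathcal V[n]$. Colour each $j$-set $T\subseteq[n]$ by the map $v\mapsto s(x_T\cdot v)$ on $\mathcal V[j]$, where $x_T\colon[j]\to T$ is increasing. For $j=m-1$ there are at most $b=|D|^{k(m-1)!}$ colours. By Erdős and Rado [8], if
$$n\ge\exp_{m-2}(b^{O(1)})=\exp_{m-1}(O(k)),$$
then there is an $m$-set $U$ whose $(m-1)$-subsets all have the same colour.

It follows that any two subsets of $U$ of equal size have the same colour. Indeed, suppose that $T'$ arises from $T$ by replacing $u$ with a neighbour $u'$ of $u$ in $U$. Then $T$ occupies the same positions in $U\setminus\{u'\}$ as $T'$ does in $U\setminus\{u\}$, so their colours agree. Such moves connect all subsets of a given size.

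Hence $h(v)=s(x\cdot v)$ does not depend on the choice of an increasing map $x\colon\operatorname{supp}v\to U$. The support of any constraint has an increasing map into $U$, so $h$ solves $\mathcal V$.

### 4.2 The Ramsey bound is needed

We use the standard colouring of shift graphs [13, 15]. Restrict the graphs of Example 1.1 to $[n]$. Suppose that $\chi$ properly colours $\Gamma_d$ by $t$-element subsets of $[2t]$. Give $(a_1,\dots,a_{d+1})$ any colour from
$$\chi(a_1,\dots,a_d)\setminus\chi(a_2,\dots,a_{d+1}).$$
This properly colours $\Gamma_{d+1}$ with $2t$ colours.

We have $\binom{2t}{t}\ge2\cdot2^t$ for $t\ge3$. Let $j\ge2$ and $n=2\exp_{m-1}(j)$. Starting from the $n$-colouring of $\Gamma_1$, we obtain a colouring of $\Gamma_{m-1}$ with $2^{j+1}$ colours. On all atoms no such colouring exists.

Encode a colour by $j+1$ Boolean variables for each injective $(m-1)$-tuple. For each injective $m$-tuple, use $O(j)$ auxiliary variables and clauses of length at most three to say that the two colours differ. This is an unsolvable definable Boolean instance of dimension $m$, with $O(j)$ orbits, whose restriction to $[n]$ is solvable.

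To pass to $\mathcal D$, use the usual gadget [1]. Replace each Boolean variable by a copy of $\mathcal D^{\{0,1\}}$. Replace each clause by a copy of $\mathcal D^R$, where $R$ is its set of satisfying assignments. Add equalities saying that the polymorphism at each variable is the corresponding minor of the polymorphism at each clause that contains it. This keeps the dimension and multiplies the number of orbits by a constant.

On $[n]$, the Boolean solution gives a solution by projections. On all atoms, a solution would give a Boolean solution through the minion homomorphism to the projections, so there is none. Taking $j$ proportional to $k$ gives $c_{\mathcal D}(m,k)\ge\exp_{m-1}(\Omega(k))$. This completes the proof of Theorem 4.1. ∎

## 5 Conclusions and further work

Over equality atoms, compactness for definable instances can be replaced by a test on a number of atoms depending only on the dimension exactly when the template is Taylor. The growth of that number also recognises bounded width and solvability by the basic linear programming relaxation. None of these separations uses an assumption from complexity theory.

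The restriction to equality atoms matters. Over the ordered rationals, take Boolean variables $P_i(a)$ for $1\le i\le k$, with the constraints $P_1(a)=1$, $P_k(a)=0$, and $P_i(a)\to P_{i+1}(b)$ for $a<b$. This Horn instance has dimension two. It is solvable on $k-1$ atoms and not on $k$. It would be interesting to determine how the cutoff of a Taylor template over ordered atoms grows with the number of orbits.

We have also not determined the exact cutoff in Theorem 3.10(3) between powers of $p$. We do not know whether, for linear equations over $\mathbb Z_p$, the lower bound $m+q-1$ is always attained.
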